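\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\cp}{\stackrel{\PP}{\longrightarrow}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{On the minimum power of a conditional moment\\ test of fit to the beta distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a law can lie from the beta family, in Kolmogorov distance, without being detected by the bootstrap test of Ebner and Liebenberg. Over the alternatives with maximum likelihood limit $(\alpha,\beta)$ and a bounded third logarithmic moment, the separation rate is exactly $n^{-1/\kappa}$, where $\kappa=\max\{5,2+1/\alpha,2+1/\beta\}$. The Kolmogorov--Smirnov and Cram\'er--von Mises tests achieve $n^{-1/2}$ and $n^{-1/3}$ on the same class. For $\alpha,\beta>1/3$ we identify the limit of the minimum power, with an explicit constant that comes from a sharp one-sided interpolation inequality. We also show that no test based on a sup-norm continuous functional of the underlying process, with a regular limit null distribution, improves on the rate $n^{-1/4}$, and that the supremum statistic attains this rate.
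\end{abstract}

\section{Introduction}\label{sec:intro}
Proportions and random probabilities are commonly modelled by beta laws, and a user who checks this model by an omnibus test needs to know which departures the test can overlook. To fix notation, for $\theta=(\alpha,\beta)\in(0,\infty)^2$ let
\[
f_\theta(x)=\frac{x^{\alpha-1}(1-x)^{\beta-1}}{B(\alpha,\beta)},\quad 0<x<1,
\]
be the beta density and $F_\theta$ its distribution function. We put $s=\alpha+\beta$ and write $\mu=\alpha/s$ for the mean. Given independent observations $X_1,\ldots,X_n$ from a distribution function $F$, the hypothesis to be tested is
\[
H_0:\;F\in\{F_\vartheta:\vartheta\in(0,\infty)^2\}.
\]
Starting from a conditional moment characterisation due to Ahmed \cite{Ah}, Ebner and Liebenberg \cite{EL} reject $H_0$ for large values of $T_n=\|Z_n\|_\HH^2$, where $\HH=L^2[0,1]$,
\[
Z_n(t)=\sqrt n\bigg(\frac1n\sum_{j=1}^n\big((\widehat\alpha_n+\widehat\beta_n)X_j-\widehat\alpha_n\big)\mathbf 1\{X_j\ge t\}-\frac{t^{\widehat\alpha_n}(1-t)^{\widehat\beta_n}}{B(\widehat\alpha_n,\widehat\beta_n)}\bigg),\quad 0\le t\le1,
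\]
and $\widehat\theta_n=(\widehat\alpha_n,\widehat\beta_n)$ is the maximum likelihood estimator (MLE). At level $\lambda\in(0,1)$, the critical value $c_n^*$ is the empirical $(1-\lambda)$-quantile of the statistic in samples simulated from $F_{\widehat\theta_n}$. Throughout, the number of bootstrap samples tends to infinity with $n$. According to \cite{EL}, under $F_\theta$ the process $Z_n$ converges to a centred Gaussian element $Z$, and $c_n^*$ converges to the $(1-\lambda)$-quantile $q$ of $\|Z\|_\HH^2$. The test is consistent against each fixed alternative under which the MLE converges in $(0,\infty)^2$, and it beats the classical tests for many of the alternatives simulated there. A version for testing uniformity was studied later in \cite{ELV}, together with its limit law under fixed alternatives. Neither paper bounds the power uniformly over alternatives.

The classical way to do so is to minimise the power over all laws at a given Kolmogorov distance from the hypothesis, see \cite{Ma,Bi,KKW,Ch}. More recently, \cite{Er} treats uniform consistency and asymptotic unbiasedness of the Cram\'er--von Mises test of a simple hypothesis. Characterisations by truncated moments are known to be stable under weak convergence, see \cite{Gl}. We are not aware of a rate of stability, or of a separation rate, for the characterisation used here.

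To state our result, fix $\theta$, put $L(x)=(\log x,\log(1-x))^\top$, and fix $M>\int|L|^3\dd F_\theta$. Let $\FF_\vartheta$ be the set of distribution functions $F$ of laws on $(0,1)$ with
\[
\int L\dd F=\int L\dd F_\vartheta,\qquad\int|L|^3\dd F\le M.
\]
The first condition says that the MLE converges to $\vartheta$, as in the consistency theorem of \cite{EL}. The second makes this convergence uniform. The distance from $H_0$ and the minimum power are
\[
d(F)=\inf_{\vartheta}\|F-F_\vartheta\|_\infty,\qquad
\pi_n(\eps)=\inf\big\{\PP_F(T_n>c_n^*):F\in\FF_\theta,\ d(F)\ge\eps\big\}.
\]
Finally, let
\begin{equation}\label{eq:const}
\kappa=\max\Big\{5,\;2+\frac1\alpha,\;2+\frac1\beta\Big\},\qquad
K=\frac{2187}{10240}\,\frac{(\alpha+\beta)^2}{f_\theta(\mu)^3}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\eps_n>0$ and $\eps_n\to0$.
\begin{enumerate}
\item[a)] If $n\eps_n^\kappa\to0$, then $\pi_n(\eps_n)\to\lambda$.
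\item[b)] If $n\eps_n^\kappa\to\infty$, then $\pi_n(\eps_n)\to1$.
\item[c)] If $\alpha,\beta>1/3$ and $n\eps_n^5\to\xi\in[0,\infty)$, then $\pi_n(\eps_n)\to\PP\big(\|Z\|_\HH^2+K\xi>q\big)$.
\end{enumerate}
The same limits hold if $\FF_\theta$ is restricted to laws with a positive $C^\infty$ density on $(0,1)$.
\end{theorem}

Part c) covers all beta laws simulated or fitted in \cite{EL}. The exponent $5$ appears because the factor $sx-\alpha$ vanishes at the mean, so that $T_n$ hardly reacts when mass is rearranged near $\mu$. To detect every alternative in $\FF_\theta$ at distance $\eps$, the test thus needs at least of order $\eps^{-5}$ observations. The orders $\eps^{-2}$ and $\eps^{-3}$ suffice for the Kolmogorov--Smirnov and Cram\'er--von Mises tests. This loss in rate is therefore not explained by the fact that every omnibus test has weak directions \cite{Ja}.

Section \ref{sec:asy} contains the limit theory that we need. In Section \ref{sec:ineq} we prove the inequality behind the constant $K$, and Section \ref{sec:stab} turns it into a stability theorem for the characterisation. Section \ref{sec:power} constructs least favourable alternatives and proves Theorem \ref{thm:main}. Section \ref{sec:other} shows how much can be gained by changing the weight or the norm, and Section \ref{sec:out} collects comments and open questions.

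\section{Asymptotics under triangular arrays}\label{sec:asy}
We write $c,C$ for positive constants that may depend on $\theta$ and may change from line to line. Let $\mathbb B$ be the space of bounded Borel functions on $[0,1]$ with the supremum norm, with weak convergence as in \cite[Chapter 18]{vdV}. For $\vartheta=(a,b)$ and a right-continuous function $H$ with left limits, put $H(0-)=0$ and
\[
A_\vartheta H(t)=-\big((a+b)t-a\big)H(t-)-(a+b)\int_t^1H(x)\dd x,\quad0\le t\le1.
\]
This operator is linear in $\vartheta$, and it is bounded for both $\|\cdot\|_\infty$ and $\|\cdot\|_\HH$. If $H$ is a difference of distribution functions on $[0,1]$, integration by parts gives
\begin{equation}\label{eq:A}
A_\vartheta H(t)=\int_{[t,1]}\big((a+b)x-a\big)\dd H(x).
\end{equation}
The derivative of $t^a(1-t)^b/B(a,b)$ is $-((a+b)t-a)f_\vartheta(t)$. Hence $Z_n=\sqrt n\,A_{\widehat\theta_n}(\widehat F_n-F_{\widehat\theta_n})$, where $\widehat F_n$ is the empirical distribution function. We abbreviate $A=A_\theta$ and set
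\[
\Delta(F)=\|A(F-F_\theta)\|_\HH^2,\quad F\in\FF_\theta,
\]
which is the limit of $T_n/n$ in \cite[Theorem 3.1]{EL}.

Let $S=L-\int L\dd F_\theta$ be the score, $\mathcal I$ the Fisher information at $\theta$, and $\dot F(t)=\int_0^tS\dd F_\theta$. The components of $\dot F$ are continuous and linearly independent. Since $\vartheta\mapsto f_\vartheta$ is continuously differentiable in $L^1$,
\begin{equation}\label{eq:diff}
\|F_\vartheta-F_{\vartheta'}-(\vartheta-\vartheta')^\top\dot F\|_\infty=o(|\vartheta-\vartheta'|)\quad\text{as }\vartheta,\vartheta'\to\theta.
\end{equation}
The next lemma is a version of Durbin's expansion \cite{Du} that does not require contiguity.

\begin{lemma}\label{lem:lin}
Let $\theta_n\to\theta$, $F_n\in\FF_{\theta_n}$ and $H_n=F_n-F_{\theta_n}$, and let the $n$th sample be drawn from $F_n$. Then $\widehat\theta_n\cp\theta$, and the supremum norms of
\[
W_n=\sqrt n\,(\widehat F_n-F_{\widehat\theta_n}-H_n),\qquad Y_n=Z_n-\sqrt n\,A_{\theta_n}H_n
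\]
are $O_\PP(1)$. If $\|H_n\|_\infty\to0$, then $Y_n\cd Z$ in $\mathbb B$, where $Z$ is centred Gaussian, has continuous paths, and has a law that depends only on $\theta$.
\end{lemma}

\begin{proof}
The likelihood equation reads $\int L\dd F_{\widehat\theta_n}=\int L\dd\widehat F_n$. By the moment bound, $V_n=\sqrt n\int L\dd(\widehat F_n-F_n)=O_\PP(1)$. The inverse function theorem and concavity of the log-likelihood show that the MLE exists with probability tending to one, and that $\sqrt n(\widehat\theta_n-\theta_n)=\mathcal I^{-1}V_n+o_\PP(1)$. Represent the sample as $F_n^{-1}(U_j)$ with independent uniform variables $U_j$, whose empirical process we call $\mathbb U_n$. By \eqref{eq:diff},
\[
W_n=\mathbb U_n\circ F_n-\dot F^\top\mathcal I^{-1}V_n+o_\PP(1),\qquad
Y_n=A_{\widehat\theta_n}W_n+\sqrt n\,(A_{\widehat\theta_n}-A_{\theta_n})H_n.
\]
The last term is $O_\PP(\|H_n\|_\infty)$, which proves the first assertions.

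Suppose that $\|H_n\|_\infty\to0$. Then $F_n\to F_\theta$ uniformly, so $\|\mathbb U_n\circ F_n-\mathbb U_n\circ F_\theta\|_\infty\cp0$ by asymptotic equicontinuity. Moreover, $L\circ F_n^{-1}\to L\circ F_\theta^{-1}$ pointwise, and hence in $L^2$ by the moment bound. Replacing $F_n$ by $F_\theta$ thus changes $V_n$ by $o_\PP(1)$. Donsker's theorem, for the indicators of intervals together with the two scores, gives $W_n\cd W$ for a continuous centred Gaussian process $W$. The claim follows with $Z=AW$.
\end{proof}

The variable $Z(0)=-s\int_0^1W$ has the variance of $sX-v^\top S(X)$ for some $v\in\R^2$, where $X\sim F_\theta$. This variance is positive. So $\|Z\|_\HH^2$ is a non-degenerate weighted sum of independent $\chi_1^2$ variables, and its distribution function is continuous and strictly increasing on $[0,\infty)$. The lemma applies to $F_n=F_{\theta_n}$ for every sequence $\theta_n\to\theta$. Since the bootstrap depends on the data only through $\widehat\theta_n$, the usual subsequence argument (see \cite{He} and \cite[Section 2]{EL}) gives
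\begin{equation}\label{eq:boot}
c_n^*\cp q\quad\text{along every sequence }F_n\in\FF_\theta.
\end{equation}

\section{A sharp inequality}\label{sec:ineq}
Let $\mathcal G$ be the class of functions $G:\R\to\R$ for which $t^2/2-G(t)$ is convex and
\[
Q(G)=\int_\R\big(t^2G'(t)^2+2G(t)^2\big)\dd t<\infty.
\]
Here $G'$ is the right derivative, and we write $\osc G'=\sup G'-\inf G'$. Later, $-G''$ will be a magnified perturbation of the beta density near $\mu$, and the constraint $G''\le1$ will express that the perturbed law is a positive measure. We have
\begin{equation}\label{eq:id}
(tG'-G)^2=t^2G'^2+2G^2-(tG^2)'.
\end{equation}
As $G\in L^2(\R)$, the function $tG^2$ tends to zero along suitable sequences $t\to\pm\infty$. Hence $Q(G)=\int(tG'-G)^2\dd t$.

\begin{theorem}\label{thm:ineq}
Every $G\in\mathcal G$ satisfies
\[
Q(G)\ge\gamma\,(\osc G')^5,\qquad\gamma=\frac{3^7}{5\cdot2^{16}}.
\]
Equality holds for
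\[
G_*(t)=\begin{cases}\frac12t^2-\frac89|t|+\frac13,&|t|\le1,\\[2pt]-\frac1{18}t^{-2},&|t|>1,\end{cases}
\]
and $\gamma$ remains optimal among $G\in C_c^\infty(\R)$ with $\sup G''<1$.
\end{theorem}

Notice that $K=32\gamma s^2/f_\theta(\mu)^3$. As in Stein's method, the proof smooths an indicator and transfers it to the adjoint equation. To lose nothing in the constant, we smooth with the biweight function $k(y)=(1-y^2)_+^2$.

\begin{lemma}\label{lem:dual}
For $a\le b$, let $h(t)=k(\dist(t,[a,b]))$ and $\Phi(t)=(h(t)-h(0))/t$. Then
\[
J(a,b):=\int_\R\Phi'(t)^2\dd t\le\frac{64}{15}.
\]
\end{lemma}

\begin{proof}
Since $h'$ is Lipschitz, so is $\Phi(t)=\int_0^1h'(ut)\dd u$. We begin with a monotonicity property. Let $g:[0,\infty)\to\R$ be eventually constant, with Lipschitz derivative and $g(0)=g'(0)=0$. We claim that
\[
R_g(r)=\int_0^\infty\Big(\frac{\mathrm d}{\mathrm dy}\frac{g(y)}{y+r}\Big)^2\dd y
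\]
is non-increasing in $r\ge0$. With $p=g(y)/y$, $x=y+r$ and $w=y/x$, we have $(wp)'=wp'+(1-w)p/x$. Expanding the squares gives
\[
p'^2-\big((wp)'\big)^2=(1-w^2)(p'-p/x)^2+r\,(p^2/x^2)'.
\]
The last term integrates to zero, so $R_g(r)\le R_g(0)$. Applying this to $g((\cdot-r_0)_+)$ yields $R_g(r_0+r)\le R_g(r_0)$, as claimed.

Now take $g=1-k$. If $a\le0\le b$, then
\[
J(a,b)=R_g(-a)+R_g(b)\le2R_g(0)=2\int_0^1(2-3y^2)^2\dd y+2\int_1^\infty y^{-4}\dd y=\frac{64}{15}.
\]
By symmetry it remains to treat $0<a\le b$. The number $\delta=1-h(0)\ge0$ and the restriction of $\Phi$ to $(-\infty,a]$ do not depend on $b$. For $t\ge a$ we have $\Phi(t)=\delta/t-g((t-b)_+)/t$. Integrating the mixed term by parts, we obtain
\[
\int_a^\infty\Phi'^2\dd t=\frac{\delta^2}{3a^3}+R_g(b)+4\delta\int_0^\infty\frac{g(y)}{(y+b)^4}\dd y.
\]
This is non-increasing in $b$, so $J(a,b)\le J(a,a)$. For $a\ge1$ we have $J(a,a)=R_{k(\cdot-1)}(a-1)\le J(1,1)$.

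Finally, let $0<a\le1$ and $b=a$, and put $y=t-a$. Then $\Phi'=3y^2-2ay+a^2-2$ for $|y|<1$, and $\Phi'=(1-a^2)^2/(y+a)^2$ for $|y|>1$. Integration over these two regions gives
\[
J(a,a)=\Big(\frac{18}5-\frac43a^2+2a^4\Big)+\Big(\frac23+\frac43a^2-2a^4\Big)=\frac{64}{15}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
Put $H=-G'$, so that $H(t)+t$ is non-decreasing. Let $a<b$ and $\omega=|H(b)-H(a)|>0$. We must show $Q(G)\ge\gamma\omega^5$.

\emph{Case 1: $H(b)>H(a)$.} The scaling $G\mapsto r^{-2}G(r\,\cdot)$ preserves $\mathcal G$, divides $\omega$ by $r$ and divides $Q$ by $r^5$. We may thus assume $\omega=16/9$. Take $h$ and $\Phi$ from Lemma \ref{lem:dual}. Since $\mathrm dH+\mathrm dt$ is a positive measure and $h\ge\mathbf 1_{(a,b]}$,
\[
\omega+b-a\le\int h\dd H+\int h\dd t=\int h\dd H+b-a+\frac{16}{15}.
\]
We use $h'=\Phi+t\Phi'$ and integrate by parts twice. The boundary terms vanish because $\Phi$ is bounded and $G\in L^2$. This gives
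\[
\frac{32}{45}\le\int h\dd H=\int(\Phi+t\Phi')G'\dd t=\int\Phi'\,(tG'-G)\dd t\le\Big(\frac{64}{15}\,Q(G)\Big)^{1/2}.
\]
Hence $Q(G)\ge16/135=\gamma\,(16/9)^5$.

\emph{Case 2: $H(b)<H(a)$.} Since $tH\in L^2$, we have $\liminf|H(t)|=0$ at both $+\infty$ and $-\infty$. If $H(b)>0$ or $H(a)<0$, then $H$ therefore increases by at least $\omega$ over some interval, and Case 1 applies. So let $u=H(a)\ge0$ and $v=-H(b)\ge0$, with $u+v=\omega$. Put $p_1=a+u$ and $p_2=b-v$. Monotonicity of $H(t)+t$ gives $p_1\le p_2$ and
\begin{equation}\label{eq:tri}
H(p_1+y)\ge|y|\quad(-u\le y\le0),\qquad H(p_2+y)\le-y\quad(0\le y\le v).
\end{equation}
Consequently,
\[
\int t^2H^2\dd t\ge\int_{-u}^0(p_1+y)^2y^2\dd y+\int_0^v(p_2+y)^2y^2\dd y.
\]
The first integral is non-increasing in $p_1$ on $(-\infty,0]$, and the second is non-decreasing in $p_2$ on $[0,\infty)$. So the sum does not increase if both $p_1$ and $p_2$ are replaced by the point of $[p_1,p_2]$ nearest to $0$. The result is the squared $L^2$ norm of a monic quadratic on an interval of length $\omega$. This is at least $\omega^5/180$, the value for the Legendre polynomial.

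By \eqref{eq:tri}, also $|G(p_2+y)-G(p_2+z)|\ge|y^2-z^2|/2$ for $y,z\in[0,v]$. If $v>0$, it follows that
\[
\int_{p_2}^bG^2\dd t\ge\frac1{2v}\int_0^v\!\!\int_0^v\frac{(y^2-z^2)^2}4\dd y\dd z=\frac{v^5}{45}.
\]
Likewise, $\int_a^{p_1}G^2\dd t\ge u^5/45$. As $u^5+v^5\ge\omega^5/16$, we arrive at
\[
Q(G)\ge\Big(\frac1{180}+\frac1{360}\Big)\omega^5=\frac{\omega^5}{120}>\gamma\omega^5.
\]

\emph{Sharpness.} The function $G_*'$ is continuous except at $0$, where it jumps from $8/9$ to $-8/9$. We have $G_*''=1$ for $0<|t|<1$ and $G_*''=-t^{-4}/3$ for $|t|>1$. Thus $G_*\in\mathcal G$ and $\osc G_*'=16/9$. Moreover, $tG_*'-G_*$ equals $t^2/2-1/3$ for $|t|<1$ and $t^{-2}/6$ for $|t|>1$, so that $Q(G_*)=16/135$.

For the last assertion, multiply $G_*$ by $\chi(\cdot/R)$, where $\chi\in C_c^\infty(\R)$ equals $1$ on $[-1,1]$. For $|t|\ge R$ the second derivative of the product is $O(R^{-4})$, so the product lies in $\mathcal G$ for large $R$. Then mollify, which preserves $G''\le1$, and multiply by a constant slightly below $1$. In this way we approximate $Q(G_*)$, as well as $G_*'(t)$ for each $t\ne0$.
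\end{proof}

\section{Stability of the characterisation}\label{sec:stab}
The characterisation says that $\Delta(F)=0$ forces $F=F_\theta$. We now make this quantitative. By the examples in Section \ref{sec:power}, neither $\kappa$ nor $K$ can be improved.

\begin{theorem}\label{thm:stab}
\begin{enumerate}
\item[a)] There is $c>0$ such that $\Delta(F)\ge c\,\|F-F_\theta\|_\infty^\kappa$ for all $F\in\FF_\theta$.
\item[b)] Let $\alpha,\beta>1/3$ and $0<\eps_n\to0$. Suppose that $F_n\in\FF_\theta$, $d(F_n)\ge\eps_n$ and $\Delta(F_n)=O(\eps_n^5)$. Then, for every neighbourhood $V\subset[0,1]$ of $\mu$,
\[
\liminf_{n\to\infty}\eps_n^{-5}\int_V\big(A(F_n-F_\theta)\big)^2\dd t\ge K.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
a) Let $H=F-F_\theta$ and $\sigma=\Delta(F)^{1/2}/s$. The operator $A$ maps $\mathbf 1_{[0,\mu)}$ to zero almost everywhere, so we first remove this direction. Put
\[
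e=\frac1\mu\int_0^1H\dd t,\qquad\bar H=H-e\mathbf 1_{[0,\mu)},\qquad G(t)=\int_t^1\bar H\dd x.
\]
Then $AH=s((t-\mu)G'-G)$ almost everywhere, and $G(0)=G(1)=0$. The identity \eqref{eq:id}, centred at $\mu$, yields
\begin{equation}\label{eq:energy}
\sigma^2=\int_0^1\big((t-\mu)^2\bar H^2+2G^2\big)\dd t.
\end{equation}

We next bound $e$. Let $0<\eta\le\mu/2$. By \eqref{eq:energy}, $\int_0^\eta|\bar H|\dd t\le C\sigma\eta^{1/2}$. Averaging $e=H-\bar H\ge-F_\theta-|\bar H|$ over $(0,\eta)$ gives $e\ge-C(\eta^\alpha+\sigma\eta^{-1/2})$. For an upper bound we use $\int_0^1H(t)\,t^{-1}\dd t=-\int\log x\dd H=0$, which implies
\[
e\log\frac\mu\eta=-\int_0^\eta\frac Ht\dd t-\int_\eta^1\frac{\bar H}t\dd t\le C(\eta^\alpha+\sigma\eta^{-1/2}).
\]
In the first integral we have used $H\ge-F_\theta$. In the second we have used $1/t=1/\mu+(\mu-t)/(\mu t)$, the equation $\int_\eta^1\bar H=-\int_0^\eta\bar H$, and the Cauchy--Schwarz inequality. Thus $|e|\le C(\eta^\alpha+\sigma\eta^{-1/2})$. Choosing $\eta=\min\{\sigma^{2/(2\alpha+1)},\mu/2\}$, or letting $\eta\to0$ if $\sigma=0$, and noting that $|e|\le1/\mu$, we obtain
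\begin{equation}\label{eq:e}
|e|^{2+1/\alpha}\le C\sigma^2.
\end{equation}

Now let $u=|H(t)|>0$. If $u\le4|e|$, then \eqref{eq:e} gives $\sigma^2\ge cu^\kappa$. Suppose $u>4|e|$. There is an interval $I$ with endpoint $t$ and $F_\theta$-mass $u/2$, lying to the right of $t$ if $H(t)>0$ and to the left otherwise. Since $F$ is monotone, $|H|\ge u/2$ on $I$, and so $|\bar H|\ge u/4$ on $I$. By \eqref{eq:energy},
\begin{equation}\label{eq:I}
\sigma^2\ge\frac{u^2}{16}\int_I(x-\mu)^2\dd x.
\end{equation}
Cut $[0,1]$ into three pieces at $\mu/2$ and $(1+\mu)/2$. An interval of length $\ell$ in the left, middle or right piece has $F_\theta$-mass at most $C\ell^{\min(\alpha,1)}$, $C\ell$ or $C\ell^{\min(\beta,1)}$, respectively. The integral of $(x-\mu)^2$ over it is at least $c\ell$, $\ell^3/12$ or $c\ell$, respectively. One of the three parts of $I$ has mass at least $u/6$. Therefore $\sigma^2\ge cu^{2+\max(3,1/\alpha,1/\beta)}=cu^\kappa$.

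b) Define $H_n$, $e_n$ and $G_n$ from $F_n$ as above. Part a) gives $\|H_n\|_\infty=O(\eps_n)$. Since $\alpha>1/3$, \eqref{eq:e} gives $e_n=o(\eps_n)$.

\emph{Step 1: localisation.} We claim that for each $\tau>0$ there is $R$ such that, for large $n$,
\begin{equation}\label{eq:loc}
|H_n(t)|\le\tau\eps_n\quad\text{whenever }|t-\mu|>R\eps_n.
\end{equation}
Indeed, let $|H_n(t)|>\tau\eps_n$. For large $n$, \eqref{eq:I} applies and gives $\int_I(x-\mu)^2\dd x=O(\eps_n^3)$, uniformly in such $t$. The parts of $I$ in the two outer pieces have length $O(\eps_n^3)$, and hence mass $o(\eps_n)$, because $\alpha,\beta>1/3$. So the middle part has mass, and therefore length, of exact order $\eps_n$. The same is then true of the length of $I$. It follows that $\dist(\mu,I)=O(\eps_n)$ and $|t-\mu|=O(\eps_n)$.

\emph{Step 2: distance from the family.} Let $u_n=\sup H_n\ge0$ and $v_n=-\inf H_n\ge0$. By Jensen's inequality, both components of $S(\mu)$ are positive. The function $S_1(\mu)S_2(x)-S_2(\mu)S_1(x)$ is thus strictly decreasing. It vanishes at $\mu$ and has $F_\theta$-mean zero. After normalisation, it provides $\zeta\in\R^2$ such that $\psi=\zeta^\top\dot F$ satisfies $0\le\psi\le\psi(\mu)=1$. For $\vartheta_n=\theta+\frac12(u_n-v_n)\zeta$, \eqref{eq:diff} gives
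\[
F_n-F_{\vartheta_n}=H_n-\tfrac12(u_n-v_n)\psi+o(\eps_n)
\]
uniformly. For $|t-\mu|\le R\eps_n$ we have $\psi(t)=1+o(1)$, and elsewhere \eqref{eq:loc} applies. Hence
\[
\eps_n\le\|F_n-F_{\vartheta_n}\|_\infty\le\tfrac12(u_n+v_n)+\tau\eps_n+o(\eps_n).
\]
Since $\tau$ is arbitrary, $\liminf(u_n+v_n)/\eps_n\ge2$.

\emph{Step 3: rescaling.} Pass to a subsequence that realises the lower limit in the theorem and along which $u_n/\eps_n\to u$ and $v_n/\eps_n\to v$. Then $u+v\ge2$. With $\eta_n=\eps_n/f_\theta(\mu)$, put
\[
\widetilde H_n(y)=\frac{H_n(\mu+\eta_ny)}{\eps_n},\qquad\widetilde G_n(y)=\frac{G_n(\mu+\eta_ny)}{\eps_n\eta_n}.
\]
The functions $\widetilde H_n$ are uniformly bounded. They become non-decreasing after adding $(F_\theta(\mu+\eta_ny)-F_\theta(\mu))/\eps_n$, which tends to $y$ locally uniformly. Moreover, $\widetilde G_n'=-\widetilde H_n+o(1)$ uniformly, and $\int(y^2\widetilde G_n'^2+2\widetilde G_n^2)\dd y=O(1)$ by \eqref{eq:energy}. By the theorems of Helly and Arzel\`a--Ascoli, along a further subsequence $\widetilde H_n\to\widetilde H$ pointwise and $\widetilde G_n\to\widetilde G$ locally uniformly. Here $\widetilde H(y)+y$ is non-decreasing and $\widetilde G'=-\widetilde H$ almost everywhere. Fatou's lemma shows that $\widetilde G\in\mathcal G$.

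If $u>0$, choose $y_n$ with $\widetilde H_n(y_n)\to u$. By \eqref{eq:loc} these points have a finite limit point $y_0$, and monotonicity gives $\widetilde H(y)\ge u-(y-y_0)$ for $y>y_0$. Hence $\sup(-\widetilde G')\ge u$. This also holds if $u=0$, since $y\widetilde G'\in L^2$. Arguing to the left of a limit point, we get $\inf(-\widetilde G')\le-v$ in the same way. So $\osc\widetilde G'\ge2$. Finally, $AH_n(\mu+\eta_ny)=s\eps_n\eta_n(y\widetilde G_n'-\widetilde G_n)$ almost everywhere. Fatou's lemma and Theorem \ref{thm:ineq} yield
\[
\liminf_{n\to\infty}\eps_n^{-5}\int_V(AH_n)^2\dd t\ge\frac{s^2}{f_\theta(\mu)^3}\,Q(\widetilde G)\ge\frac{32\gamma s^2}{f_\theta(\mu)^3}=K.\qedhere
\]
\end{proof}

\section{Least favourable alternatives and minimum power}\label{sec:power}
We perturb the beta law either at its mean or at one of the endpoints.

\begin{theorem}\label{thm:ex}
Let $\alpha,\beta>0$ and $K'>K$. For each of the properties a), b), c) below there is a family $F^\eps\in\FF_\theta$, defined for all small $\eps>0$, that has this property, has positive $C^\infty$ densities on $(0,1)$, and satisfies $\eps\le d(F^\eps)\le\|F^\eps-F_\theta\|_\infty=O(\eps)$.
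\begin{enumerate}
\item[a)] $A(F^\eps-F_\theta)=D_\eps+O(\eps^3)$ uniformly, where $D_\eps$ is supported within distance $O(\eps)$ of $\mu$, $\|D_\eps\|_\infty=O(\eps^2)$ and $\|D_\eps\|_\HH^2=K'\eps^5$.
\item[b)] $\Delta(F^\eps)=O(\eps^{2+1/\alpha})$.
\item[c)] $\Delta(F^\eps)=O(\eps^{2+1/\beta})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The components of $L'$ are linearly independent, so there are $\phi_1,\phi_2\in C_c^\infty(0,1)$ with $\int L_i\dd\phi_j=\mathbf 1\{i=j\}$. In each case we choose $H^\circ\in C_c^\infty(0,1)$ and put
\[
F^\eps=F_\theta+H^\circ-r_1\phi_1-r_2\phi_2,\qquad r=\int L\dd H^\circ.
\]
This ensures $\int L\dd F^\eps=\int L\dd F_\theta$.

For a), Theorem \ref{thm:ineq} and scaling provide $G\in C_c^\infty(\R)$ with $\sup G''<1$, $\osc G'>2$ and $s^2Q(G)/f_\theta(\mu)^3=K'$. Let $\eta=\eps/f_\theta(\mu)$, $y=(x-\mu)/\eta$ and $H^\circ(x)=-\eps G'(y)$. Then $(H^\circ)'(x)=-f_\theta(\mu)G''(y)$, and two integrations by parts give $r=O(\eps^3)$. The function $D_\eps=AH^\circ=s\eps\eta\,(yG'(y)-G(y))$ has the stated properties.

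For b), take a non-zero $g\in C_c^\infty(1,2)$ with $\int g(y)y^{-1}\dd y=0$. Let $H^\circ(x)=\eta^\alpha g(x/\eta)$, where $\eta^\alpha\osc g=3\eps$. Since $f_\theta\ge c\eta^{\alpha-1}$ on $[\eta,2\eta]$, we may fix $g$ so small that $|(H^\circ)'|\le f_\theta/2$ for all small $\eta$. Here $r_1=0$ and $r_2=O(\eta^{\alpha+1})$. As $A$ is bounded on $\HH$, we get $\Delta(F^\eps)=O(\eta^{2\alpha+1})=O(\eps^{2+1/\alpha})$. For c), use the mirror image of this construction at $1$.

In all cases, $r=o(\eps)$, the function $H^\circ$ is supported in an interval $I_\eps$ that shrinks to a point, and $\osc H^\circ=\omega\eps$ for a fixed $\omega>2$. The ratio of the density of $F^\eps$ to $f_\theta$ is bounded away from $0$ and $\infty$, and it tends to $1$ uniformly outside $I_\eps$. So $F^\eps\in\FF_\theta$ for small $\eps$.

Suppose that $\|F^\eps-F_{\vartheta_\eps}\|_\infty<\eps$ along a sequence $\eps\to0$. Then $\|F_{\vartheta_\eps}-F_\theta\|_\infty=O(\eps)$. Convergence of the first two moments gives $\vartheta_\eps\to\theta$. By \eqref{eq:diff} and linear independence, $|\vartheta_\eps-\theta|=O(\eps)$. Since $\dot F$ is continuous, the oscillation of $F_{\vartheta_\eps}-F_\theta$ on $I_\eps$ is $o(\eps)$. That of $F^\eps-F_{\vartheta_\eps}$ is therefore $(\omega+o(1))\eps>2\eps$, a contradiction. Hence $d(F^\eps)\ge\eps$ for small $\eps$.
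\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $F_n\in\FF_\theta$ be any sequence with $d(F_n)\ge\eps_n$, and put $m_n=\sqrt n\,A(F_n-F_\theta)$. Then $T_n=\|Y_n+m_n\|_\HH^2$ with $Y_n$ as in Lemma \ref{lem:lin}. If $\|m_n\|_\HH\to\infty$, the power tends to one by that lemma and \eqref{eq:boot}. Theorem \ref{thm:stab}\,a) gives $\|m_n\|_\HH^2\ge cn\eps_n^\kappa$, which proves b).

Consider next a subsequence along which $\|m_n\|_\HH$ is bounded. Then $\|F_n-F_\theta\|_\infty\to0$ by Theorem \ref{thm:stab}\,a), so $Y_n\cd Z$. We may assume that $m_n\to m$ weakly in $\HH$ and $\|m_n-m\|_\HH^2\to\rho$. The sequence $Y_n$ is tight in $\HH$, and $\langle\cdot,m_n-m\rangle_\HH\to0$ uniformly on compact sets. Hence
\begin{equation}\label{eq:lim}
T_n=\|Y_n+m\|_\HH^2+2\langle Y_n+m,m_n-m\rangle_\HH+\|m_n-m\|_\HH^2\cd\|Z+m\|_\HH^2+\rho.
\end{equation}
Anderson's inequality \cite{An} states that $\PP(\|Z+m\|_\HH\le x)\le\PP(\|Z\|_\HH\le x)$ for a centred Gaussian element $Z$ and all $m$ and $x$. Together with \eqref{eq:boot}, it yields
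\[
\liminf_{n\to\infty}\PP_{F_n}(T_n>c_n^*)\ge\PP(\|Z\|_\HH^2+\rho>q)\ge\lambda.
\]
This is the lower bound in a), and in c) for $\xi=0$. In c) with $\xi>0$ we have $\Delta(F_n)=O(\eps_n^5)$. Weak convergence and Theorem \ref{thm:stab}\,b) then give
\[
\rho\ge\liminf_{n\to\infty}\int_V(m_n-m)^2\dd t=\liminf_{n\to\infty}\int_Vm_n^2\dd t-\int_Vm^2\dd t\ge K\xi-\int_Vm^2\dd t.
\]
Shrinking $V$ to $\mu$ shows $\rho\ge K\xi$, which is the lower bound in c).

For the upper bounds, take $F_n=F^{\eps_n}$ from Theorem \ref{thm:ex}. In a), use a family with $\Delta(F^\eps)=O(\eps^\kappa)$. Then $\|m_n\|_\HH\to0$, and the power tends to $\lambda$. In c), use the family from Theorem \ref{thm:ex}\,a). Since $\sqrt n\,\eps_n^3\to0$ and the support of $D_{\eps_n}$ shrinks to a point, \eqref{eq:lim} holds with $m=0$ and $\rho=K'\xi$. Letting $K'\downarrow K$ completes the proof. All these alternatives have positive smooth densities.
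\end{proof}

Since $\|Z\|_\HH^2$ is almost surely positive and has $0$ in its support, we obtain a sharp threshold by passing to subsequences.

\begin{corollary}
Let $\alpha,\beta>1/3$ and $0<\eps_n\to0$. Then $\pi_n(\eps_n)\to1$ if and only if $\liminf_{n\to\infty}n\eps_n^5\ge q/K$.
\end{corollary}

\section{Other weights and norms}\label{sec:other}
One may try to improve the test by inserting a weight into $T_n$, or by measuring $Z_n$ in another norm. We therefore consider statistics $\Psi(Z_n,\widehat\theta_n)$ with a continuous map $\Psi:\mathbb B\times(0,\infty)^2\to\R$. We call $\Psi$ \emph{regular} if the distribution function of $\Psi(Z,\theta)$ is continuous and strictly increasing near its $(1-\lambda)$-quantile. For comparison, let
\[
KS_n=\sqrt n\,\|\widehat F_n-F_{\widehat\theta_n}\|_\infty,\qquad CM_n=n\int(\widehat F_n-F_{\widehat\theta_n})^2\dd F_{\widehat\theta_n}.
\]
All tests use parametric bootstrap critical values. Minimum power refers to the set $\{F\in\FF_\theta:d(F)\ge\eps_n\}$.

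\begin{theorem}\label{thm:other}
Let $\alpha,\beta>0$ and $0<\eps_n\to0$.
\begin{enumerate}
\item[a)] If $\Psi$ is regular and $n\eps_n^4\to0$, the minimum power of $\Psi(Z_n,\widehat\theta_n)$ is at most $\lambda+o(1)$.
\item[b)] Let $\nu$ be a finite measure on $[0,1]$ with $\mathbb E\int Z^2\dd\nu>0$ and $\nu([\mu-\eta,\mu+\eta])=O(\eta)$ as $\eta\to0$. If $n\eps_n^5\to0$, the minimum power of $\int Z_n^2\dd\nu$ is at most $\lambda+o(1)$.
\item[c)] The minimum power of $\|Z_n\|_\infty$ tends to one if $n\eps_n^4\to\infty$.
\item[d)] The minimum power of $KS_n$ tends to one if $n\eps_n^2\to\infty$, and that of $CM_n$ does so if $n\eps_n^3\to\infty$.
\end{enumerate}
\end{theorem}

By Lebesgue's differentiation theorem, every finite measure satisfies the growth condition in b) for almost every $\mu$. A weight that is fixed in advance can thus improve on $n^{-1/5}$ only for a null set of means.

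\begin{proof}
The functional in b) is regular, since $\int Z^2\dd\nu$ is a non-degenerate weighted sum of independent $\chi_1^2$ variables. For regular $\Psi$, the bootstrap critical value converges to the $(1-\lambda)$-quantile of $\Psi(Z,\theta)$, as in \eqref{eq:boot}. Take $F_n=F^{\eps_n}$ from Theorem \ref{thm:ex}\,a), so that $Z_n=Y_n+m_n$ with $Y_n\cd Z$ in $\mathbb B$. In a) we have $\|m_n\|_\infty^2=O(n\eps_n^4)\to0$, and in b) we have $\int m_n^2\dd\nu=O(n\eps_n^5)\to0$. In both cases the power against $F_n$ tends to $\lambda$.

In c) and d), the bootstrap critical values are $O_\PP(1)$ along every sequence in $\FF_\theta$. This follows from Lemma \ref{lem:lin} with $H_n=0$ and from $CM_n\le KS_n^2$. It thus suffices to show that the statistics tend to infinity in probability.

For c), let $H=F-F_\theta$ and $\sigma=\|AH\|_\infty/s$. By \eqref{eq:A}, $|\int_I(x-\mu)\dd H|\le2\sigma$ for every interval $I\subset[0,1]$. Let $0<\eta\le\min(\mu,1-\mu)/2$. On $[0,t]$ with $t\le\mu-\eta$, and on $(t,1]$ with $t\ge\mu+\eta$, the function $1/|x-\mu|$ is monotone and at most $1/\eta$. Writing it as an integral of indicators of intervals gives $|H(t)|\le2\sigma/\eta$ for $|t-\mu|\ge\eta$. Since $F$ is monotone, $\|H\|_\infty\le2\sigma/\eta+C\eta$. Taking $\eta$ to be a small multiple of $\|H\|_\infty$ yields $\|AH\|_\infty\ge c\|H\|_\infty^2$. By Lemma \ref{lem:lin}, $\|Z_n\|_\infty\ge c\sqrt n\,\eps_n^2-O_\PP(1)$.

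For d), Lemma \ref{lem:lin} gives $u_n:=\|\widehat F_n-F_{\widehat\theta_n}\|_\infty\ge\eps_n-O_\PP(n^{-1/2})$. We have $KS_n=\sqrt n\,u_n$, and the interval argument preceding \eqref{eq:I} shows $CM_n\ge nu_n^3/8$.
\end{proof}

\section{Comments and Outlook}\label{sec:out}
For $\alpha,\beta>1/3$, the function $G_*$ describes an asymptotically least favourable departure. All beta mass in a short interval centred at $\mu$ is removed. Eight ninths of it form an atom of size about $2\eps$ at $\mu$, and the remaining ninth is spread outside the interval with density proportional to $|x-\mu|^{-4}$. This resembles heaping, as when proportions near $1/2$ are reported as exactly $1/2$ under a symmetric beta law. Where such an effect is plausible, $T_n$ should be accompanied by a test based on the empirical distribution function.

Our results concern the worst case and do not conflict with the simulations in \cite{EL}. The tables for the uniformity test contain a similar effect. Against a density with a pole at $1/2$, with $n=50$ and level $5\%$, Table 3 of the arXiv version of \cite{ELV} reports a power of $9\%$, compared with $17\%$ for the Kolmogorov--Smirnov test and $42\%$ for Kuiper's test.

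Two questions remain open. For $\min(\alpha,\beta)\le1/3$ we have found the rate, but not the limit of the minimum power on the critical scale. An endpoint then contributes, and the logarithmic moment constraint enters the local extremal problem. Likewise, we do not know the limit of the minimum power of $\|Z_n\|_\infty$ on the scale $n^{-1/4}$, or which continuous functional of $Z_n$ is best on that scale.

\end{document}
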